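# Variable Selection in Ultra-High-Dimensional Additive Models without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that multiple-stage variable selection needs no condition on the covariates when the coefficients of the true model are generic, even if the number $p$ of candidates is exponentially large. The design and the set of signals are arbitrary. Each coefficient carries an independent random multiplier, which may be confined to an interval such as $[0.99,1]$. Our first procedure tests one covariate at a time. For any fixed number $s$ of linear components it attains mean squared error $(\log np)^{O(1)}/n$, and it selects exactly the signals under an identification margin of that order. It takes $p^3n^{O(1)}$ operations, against $p^s$ for exhaustive search. For random wavelet components of any smoothness $d>1/2$, it attains $n^{-2d/(2d+1)}$ up to a factor $\exp\{O((\log\log np)^2)\}$. Our second procedure allows $s$ to diverge polynomially. Up to a power of $\log np$, it attains the optimal rate $sn^{-2d/(2d+1)}$ for perturbed Hölder components with $1/2<d<3/2$, and the $\ell_q$ rate for linear components with $1/2<q\le1$. With such coefficients the Lasso can still be stuck at $n^{-1/2}$.

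**Keywords:** Additive model, hidden signals, one covariate at a time, smoothed analysis, ultra-high dimensionality.

**JEL classification:** C14, C52, C55.

## 1 Introduction

Choosing a few regressors from a long list is a basic task in econometrics and statistics. Exhaustive search with an $L_0$ penalty accomplishes it on every design: with $s$ signals among $p$ candidates, the mean squared error is of order $s\log p/n$ (Birgé and Massart, 2001). But it visits about $p^s$ models. Feasible alternatives, beginning with the Lasso of Tibshirani (1996), match this error under restricted eigenvalue conditions (Bickel, Ritov and Tsybakov, 2009). For additive models, see Huang, Horowitz and Wei (2010), Koltchinskii and Yuan (2010), and Tan and Zhang (2019). Without such conditions the guarantees fall to the slow rate $n^{-1/2}$ (Dalalyan, Hebiri and Lederer, 2017), and worst-case selection is computationally hard (Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015).

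Chudik, Kapetanios and Pesaran (2018) introduced one-covariate-at-a-time multiple testing as another route, and Su, Yang, Zhang and Zhou (2022, SYZZ hereafter) carried it to additive models. SYZZ let the noise variables be arbitrarily correlated, and they remark that hidden signals, whose net effects cancel, are rare. Their theory nevertheless requires few pseudo-signals, a rank condition on the signals and pseudo-signals, noise variables that remain noise after conditioning, and $p$ polynomial in $n$. Related forward procedures (Kozbur, 2020; Kapetanios, Sarafidis and Ventouri, 2026) have design conditions of their own. Fan, Feng and Song (2011) allow exponentially large $p$ but assume hidden signals away.

In this paper we replace all design conditions by the reason that hidden signals are rare: cancellation requires special coefficients. A generic signal is visible given any *fixed* set of controls. The difficulty is that controls chosen at earlier stages depend on the coefficients, so pseudo-signals may be selected in just the combination that hides a signal. We overcome this in two ways.

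First, we construct a randomized procedure that, with probability about $p^{-1/2}$, follows the path of an ideal procedure that never sees the random part of the coefficients. For fixed $s$ this gives nearly the error of exhaustive search, in a time whose exponent does not depend on $s$. Second, for diverging $s$, we bound the information that each stage reveals about a coefficient by the curvature of a convex function, and we show that the same curvature bounds the part of the signal left unexplained.

To our knowledge these are the first procedures with fixed polynomial running time that improve on the slow rate for every design and every set of signals. The closest work is Chandrasekaran, Meka and Stavropoulos (2025). They allow any design and adversarial coefficients, but draw the set of signals uniformly at random, and their error bound is of order $n^{-1/2}$. Kelner, Koehler, Meka and Rohatgi (2023) treat designs with few outlying eigenvalues.

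Several ingredients are borrowed. Perturbing a worst-case instance is the smoothed analysis of Spielman and Teng (2004). Sampling controls from weights that are repeatedly increased goes back to Clarkson (1995), and our choice of exponents resembles the region-growing arguments of Seymour (1995) and Arora, Barak and Steurer (2015). The second procedure uses the hyperbolic entropy of Ghai, Hazan and Singer (2020), Maurey's sampling argument (Pisier, 1981), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Controlling adaptivity through information is in the spirit of Russo and Zou (2016).

Section 2 gives the model. Sections 3 and 4 present the two procedures, and Section 5 concludes. Appendix A contains technical lemmas and Appendix B proves the main results.

*Notation.* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a set $A$ of regressors, $Q_A$ is the projection onto the orthogonal complement of their span, $\hat{\mathbf f}_A=(I-Q_A)\mathbf y$, and $\mathrm{RSS}(A)=\|Q_A\mathbf y\|^2$. For a nonnegative vector $\omega$, $|\omega|$ is the sum of its entries. Throughout, $L$ is the smallest power of two with $L\ge\max\{16,8\log(np)\}$. Constants $C$ depend only on the quantities $\sigma,c_0,C_0,d,q$ below. Asymptotic statements are for $n\to\infty$, uniformly in everything else.

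## 2 The Model and Basic Assumptions

### 2.1 The Model

We observe
$$y_i=\sum_{j\in S}f_j(x_{ji})+\varepsilon_i,\qquad i=1,\dots,n,$$
or $\mathbf y=\mathbf f+\boldsymbol\varepsilon$. The set of signals $S\subset\{1,\dots,p\}$ is unknown, $p\ge2$, and $1\le s=|S|\le n$. The covariates $\mathbf x_1,\dots,\mathbf x_p$ are deterministic, or are conditioned upon. They may be discrete, collinear or repeated.

Let $\{\psi_{bh}\}$ be an orthonormal wavelet basis on $[0,1]$, such as that of Cohen, Daubechies and Vial (1993). Level $b\ge0$ has between $2^b$ and $c_02^b$ elements, the span of level $0$ contains the constants, and
$$\sum_h|\psi_{bh}(x)|\le c_02^{b/2}\quad\text{for all }x.\tag{2.1}$$

### 2.2 Basic Assumptions

**Assumption 1.** $E\exp(\mathbf v'\boldsymbol\varepsilon)\le\exp(\sigma^2\|\mathbf v\|^2/2)$ for all $\mathbf v\in\mathbb R^n$, where $\sigma>0$ is a known constant.

**Assumption 2.** The multipliers $\xi$ below are independent of each other and of $\boldsymbol\varepsilon$. They take values in $[-1,1]$ and have densities bounded by $\kappa\ge1$.

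**Assumption 3.** One of the following holds, with deterministic unknown coefficients $a$.

(a) $f_j(x)=a_j\xi_jx$ with $|a_j|\le C_0$, and $\|\mathbf x_l\|\le\sqrt n$ for all $l$.

(b) All covariates lie in $[0,1]$, and $f_j=\sum_{b,h}a_{jbh}\xi_{jbh}\psi_{bh}$ with $|a_{jbh}|\le C_02^{-b(d+1/2)}$ and $d>1/2$.

(c) Case (b) holds with $d$ known, $a_{jbh}=a_j2^{-b(d+1/2)}$ and $E\xi_{jbh}=0$.

Assumption 1 permits heteroskedasticity and dependence across observations. Assumption 2 makes "generic" precise. In case (b) one may start from any $d$-smooth Hölder functions and multiply each wavelet coefficient by an independent uniform variable on $[0.99,1]$. Case (c) is the usual random wavelet series with unknown amplitudes. Probabilities and expectations below include the multipliers and the randomization of the procedures. SYZZ treat fixed functions, so their assumptions and ours are not nested.

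### 2.3 Two Benchmarks

Genericity neither rescues the Lasso nor makes the statistical problem easier.

**Proposition 2.1.** *Let $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$.*

*(i) There is a design satisfying Assumption 3(a), with $s=2$ and $a_j=1$, such that for all multipliers in $[1/2,1]$ the following holds with probability approaching one. For every value of its penalty, the Lasso has $n^{-1}\|\hat{\mathbf f}-\mathbf f\|^2\ge C^{-1}n^{-1/2}$.*

*(ii) In case (c), let $a_j=1$, let the multipliers have density $\cos^2(\pi\xi/2)$, and let $s\le n^{2d/(2d+1)}$. If the covariates are independent and uniform, then every estimator, even one that knows $S$, has $n^{-1}E\|\hat{\mathbf f}-\mathbf f\|^2\ge C^{-1}sn^{-2d/(2d+1)}$.*

## 3 The Multiple-Stage Procedure

### 3.1 The Test Statistic and the Reference Distribution

Represent covariate $l$ by an $n\times m$ matrix $\mathbb X_l$. In case (a), $m=1$ and $\mathbb X_l=\mathbf x_l$. In case (c), the columns are $2^{-b(d+1/2)}(\psi_{bh}(x_{li}))_{i\le n}$ for $2^b\le n^{1/(2d+1)}$, so that $m\asymp n^{1/(2d+1)}$. Given a set $A$ of pre-selected covariates, put
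$$\Pi_k=Q_A-Q_{A\cup\{k\}},\qquad\hat\chi_k=\|\Pi_k\mathbf y\|,\qquad c_{lk}=\|\Pi_k\mathbb X_l\|_F.$$
Thus $\hat\chi_k^2$ is the one-covariate statistic of SYZZ without the variance normalization. The number $c_{lk}$ measures the net effect that covariate $k$ would show if $l$ were a signal. Note that $c_{lk}\le c_{ll}=\|Q_A\mathbb X_l\|_F$.

Let $\mathcal T=\{4,8,16,\dots,L\}$. For a positive vector $\nu$ and $t\in\mathcal T$, define
$$W_t^\nu(k|l)=\frac{\nu_kc_{lk}^t}{\sum_{k'}\nu_{k'}c_{lk'}^t},$$
with $W_t^\nu(\cdot|l)=0$ if $c_{ll}=0$.

A *state* is a pair $(A,\omega)$, where $\omega$ is a vector of positive weights on the covariates. To obtain its *reference distribution* $\mu$, start from $\nu_k=1/p$ and apply $L-1$ times the update
$$\nu_k\leftarrow\nu_k+\frac1{|\mathcal T||\omega|}\sum_{t\in\mathcal T}\sum_l\omega_lW_t^\nu(k|l),\qquad k=1,\dots,p.\tag{3.1}$$
Then set $\mu=\nu/|\nu|$ and $W_t=W_t^\mu$. This computation does not use $\mathbf y$.

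### 3.2 The Procedure

Fix an integer $\gamma\ge1$ and let $N=L^{3\gamma}$. A *trial* starts from $A=\emptyset$ and $\omega_l=1/p$. It has $L$ stages, each with two steps.

1. Draw $M$ uniformly from $\{0,\dots,N^3-1\}$. Then, $M$ times in succession, draw a covariate from the current reference distribution and add it to $A$.

2. Draw $t\in\mathcal T$ with probability proportional to $1/t$, and then $k$ with probability proportional to $\mu_k\hat\chi_k^t$. Update
$$\omega_l\leftarrow\omega_l+\frac{\omega_lW_t(k|l)}{\sum_{l'}\omega_{l'}W_t(k|l')},\qquad l=1,\dots,p.\tag{3.2}$$
Skip this step if every $\hat\chi_k$ is zero.

We run $pL$ independent trials and let $\hat A$ be the final set with the smallest RSS.

A significant covariate is not selected directly. It only raises the weights of the covariates that could have made it significant. Every trial selects at most $LN^3\le L^{10\gamma}$ covariates. The total cost is $p^3L^{O(\gamma)}n^{O(1)}$ arithmetic operations, which is $p^3n^{O(1)}$ with an absolute exponent whenever $L^\gamma\le n$.

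### 3.3 The Asymptotic Properties

The key result concerns a single trial.

**Proposition 3.1.** *Let $\mathbb X_1,\dots,\mathbb X_p$ be arbitrary $n\times m$ matrices, and let $\mathbf y=\mathbf g+\mathbf u$ with $\mathbf g=\sum_{j\in S}a_j\mathbb X_j\boldsymbol\xi_j$. Suppose that the entries of the $\boldsymbol\xi_j$ satisfy Assumption 2 and are independent of $\mathbf u$. Let $K\ge1$ and $\tau>0$ satisfy*
$$(E\|B\boldsymbol\xi_j\|^L)^{1/L}\le K\|B\|_F,\qquad(E\|\Pi\mathbf u\|^L)^{1/L}\le\tau,\qquad a_j^2\|\mathbb X_j\|_F^2\le e^L\tau^2\tag{3.3}$$
*for all $j\in S$, all matrices $B$ and all orthogonal projections $\Pi$ of rank at most $m$. Let $\alpha\in(0,1)$ and*
$$\gamma\ge8s\{12+\log(\kappa sK/\alpha^4)\}.\tag{3.4}$$
*Then, outside a set of values of $(\boldsymbol\xi,\mathbf u)$ of probability at most $2\alpha$, a trial ends with $\|Q_A\mathbf g\|\le L^{4\gamma}\tau$ with conditional probability at least $(2pL)^{-1/2}/16$.*

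**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, together with Assumption 3(a) and $K=1$, or Assumption 3(c) and $K=2\sqrt L$. Let $\gamma$ satisfy (3.4). Then $|\hat A|\le L^{10\gamma}$ and, with probability at least $1-2\alpha-o(1)$,*
$$n^{-1}\|\hat{\mathbf f}_{\hat A}-\mathbf f\|^2\le CL^{11\gamma}\,m/n.$$

Fix $s$, $\kappa$ and $\alpha$. In case (a), $\gamma$ is a constant and the error is $(\log np)^{O(1)}/n$. For any $\epsilon>0$, this is $O(n^{-1+\epsilon})$ even when $p=\exp(n^c)$ with $c$ small enough. Components of bounded dimension are covered by treating each basis function as a covariate. If $\gamma$ diverges arbitrarily slowly, the probability tends to one and neither $s$ nor $\kappa$ need be known.

In case (c), $\gamma=O(\log L)$. The error is then within a factor $\exp\{O((\log\log np)^2)\}$ of the rate in Proposition 2.1(ii), for every $d>1/2$.

### 3.4 Dealing with Pseudo-signals

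One backward pass removes the pseudo-signals. Let $\varsigma_n=L^{12\gamma}m$ and
$$\hat S=\{j\in\hat A:\mathrm{RSS}(\hat A\setminus\{j\})-\mathrm{RSS}(\hat A)>\varsigma_n\}.$$
Exact selection requires that no small model lacking a signal can imitate $\mathbf f$. We measure this by
$$\Gamma=\min\{\|Q_A\mathbf f\|^2:|A|\le L^{10\gamma},\ S\not\subset A\}.$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, $\Pr(\hat S\ne S,\ \Gamma\ge2\varsigma_n)\le2\alpha+o(1)$.*

The margin concerns the single vector $\mathbf f$. It allows every non-signal to be a pseudo-signal, and it allows sparse eigenvalues to vanish. On a well-conditioned design it reduces, up to the factor $L^{O(\gamma)}$, to the signal strength condition in Assumption 9′ of SYZZ.

## 4 Diverging Number of Signals

The exponent $\gamma$ grows with $s$, so Theorem 3.1 is informative only when $s$ grows slowly. We now give a procedure whose error is linear in $s$.

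### 4.1 The Procedure

Here we select individual columns, denoted $\mathbf x_1,\dots,\mathbf x_P$. In case (a) these are the covariates. In case (b) they are the vectors $(\psi_{bh}(x_{li}))_{i\le n}$ with $2^b\le n$, so $P\le Cnp$. Let
$$R=\log_2L,\qquad\sigma_r=\sigma L^{2^{R-r}}\quad(r=0,\dots,R),$$
so that $\sigma_r^2=\sigma\sigma_{r-1}$. Start from $A_0=\emptyset$. Stage $r=1,\dots,R$ has two steps.

1. Let $Q=Q_{A_{r-1}}$ and $\mathbf z_l=Q\mathbf x_l/\|Q\mathbf x_l\|$, with $0/0=0$. Compute
$$\hat{\mathbf v}=\arg\max_{\mathbf v\in\mathbb R^n}\Big\{\frac{\mathbf v'Q\mathbf y}{\sigma_r}-\frac{\|\mathbf v\|^2}2-\frac1P\sum_l\cosh(\mathbf z_l'\mathbf v)\Big\}.\tag{4.1}$$

2. Draw independent Poisson variables $\zeta_l$ with means $\lambda_l=P^{-1}\cosh(\mathbf z_l'\hat{\mathbf v})$. Set $A_r=A_{r-1}\cup\{l:\zeta_l\ge1\}$.

Finally, let $\tilde A$ be a maximal linearly independent subset of $A_R$.

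Problem (4.1) is the dual of a smoothed Lasso on the partialled-out columns. It is smooth and strongly concave, so it can be solved to any polynomial accuracy in polynomial time. We treat its solution as exact. There are $O(\log\log np)$ stages, and no knowledge of $s$, $d$ or $\kappa$ is used.

### 4.2 The Asymptotic Properties

For $q\in(1/2,1]$, write $c_q=\log_2\{1/(q-1/2)\}$.

**Proposition 4.1.** *Let $\mathbf x_1,\dots,\mathbf x_P$ and $\mathbf u$ be arbitrary fixed vectors, and let $\mathbf y=\sum_la_l\xi_l\mathbf x_l+\mathbf u$ with multipliers as in Assumption 2. Put $D_l=|a_l|\|\mathbf x_l\|/\sigma$, and suppose that*
$$2P\Big\{1+\Big(\|\mathbf u\|/\sigma+2\sum_lD_l\Big)^2\Big\}\le e^L.\tag{4.2}$$
*Then, for every $q\in(1/2,1]$,*
$$E\big[\mathrm{RSS}(A_R)+\sigma^2L^2|A_R|\big]\le\|\mathbf u\|^2+12\sigma^2\kappa L^{4+c_q}\Big\{1+\sum_l\min(D_l,D_l^q)\Big\}.$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal R_n=n^{-1}E(\|\hat{\mathbf f}_{\tilde A}-\mathbf f\|^2+|\tilde A|)$. For sufficiently large $n$:*

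*(i) under Assumption 3(a), for every $q\in(1/2,1]$,*
$$\mathcal R_n\le C\kappa L^{4+c_q}\Big(n^{-1}+n^{-1+q/2}\sum_{j\in S}|a_j|^q\Big);$$

*(ii) under Assumption 3(b) with $1/2<d<3/2$ and $s\le n^{2d/(2d+1)}$,*
$$\mathcal R_n\le C\kappa L^{C}\,s\,n^{-2d/(2d+1)}.$$

Up to logarithmic factors, part (i) is the minimax rate over $\ell_q$ balls, which Raskutti, Wainwright and Yu (2011) obtain for $q<1$ by nonconvex least squares. Part (ii) is optimal up to such factors by Proposition 2.1(ii).

If $d\ge3/2$, part (ii) applies with any smaller smoothness and gives $sn^{-3/4+\epsilon}$ up to logarithms. For comparison, the squared error of SYZZ at their recommended sieve dimension $n^{1/4}$ is of order $n^{-3/4}$, under their design conditions.

## 5 Conclusion

Generic coefficients can replace rank conditions in multiple-stage variable selection, including when $p$ is exponentially large. The results are theoretical. They concern in-sample error, they hold for most values of the multipliers, and the constants have not been optimized. We have not obtained a single procedure that is optimal up to a fixed power of $\log np$ for all $s$ and all $d$. Whether one exists remains open.

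## Appendix A: Technical Lemmas

**Lemma A.1.** *Suppose that Assumption 1 holds.*

*(i) $(E\|B\boldsymbol\varepsilon\|^L)^{1/L}\le2\sigma\sqrt L\|B\|_F$ for every matrix $B$.*

*(ii) Consider $P\ge2$ blocks of $m$ columns each, and let $\mathbf f$ be independent of $\boldsymbol\varepsilon$. Let $Z_A$ be the squared length of the projection of $\boldsymbol\varepsilon$ onto the span of $\mathbf f$ and the blocks in $A$. There is a variable $Z\ge0$ with $Ee^{Z/4\sigma^2}\le3$ such that, for all $A$,*
$$Z_A\le Z+\sigma^2|A|(2m+8\log P),$$
$$\big|\mathrm{RSS}(A)-\|\boldsymbol\varepsilon\|^2-\|\hat{\mathbf f}_A-\mathbf f\|^2\big|\le\tfrac12\|\hat{\mathbf f}_A-\mathbf f\|^2+2Z_A.\tag{A.1}$$

**Proof.** Part (i) is the standard sub-Gaussian moment bound for each row of $B$, followed by Minkowski's inequality for the sum of their squares.

For (ii), let $\Pi$ be a projection of rank $r$ and let $\mathbf w\sim N(0,I)$ be independent of $\boldsymbol\varepsilon$. Then
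$$Ee^{\|\Pi\boldsymbol\varepsilon\|^2/4\sigma^2}=Ee^{\mathbf w'\Pi\boldsymbol\varepsilon/(\sqrt2\sigma)}\le Ee^{\|\Pi\mathbf w\|^2/4}=2^{r/2}.\tag{A.2}$$
Put $Z=\max_A\{Z_A-\sigma^2|A|(2m+8\log P)\}$. Conditioning on $\mathbf f$,
$$Ee^{Z/4\sigma^2}\le\sum_{k\ge0}P^k2^{(km+1)/2}e^{-km/2}P^{-2k}\le3.$$
The left side of (A.1) equals $2|\boldsymbol\varepsilon'(\hat{\mathbf f}_A-\mathbf f)|$, which is at most $2Z_A^{1/2}\|\hat{\mathbf f}_A-\mathbf f\|$. ∎

**Lemma A.2.** *Let the entries of $\boldsymbol\xi$ be independent with densities bounded by $\kappa$. For every matrix $B\ne0$ and every vector $\mathbf v$,*
$$E\big(\|B\|_F/\|B\boldsymbol\xi+\mathbf v\|\big)^{1/2}\le20\sqrt\kappa.$$

**Proof.** We use Theorem 1.2 of Rudelson and Vershynin (2015): for a unit vector $\mathbf b$, the density of $\mathbf b'\boldsymbol\xi$ is bounded by $\sqrt2\kappa$.

Let $\mathbf w\sim N(0,I)$ be independent of $\boldsymbol\xi$. By the Paley–Zygmund inequality, $\|B'\mathbf w\|\ge\|B\|_F/2$ with probability at least $3/16$. Given $\boldsymbol\xi$, we also have $|\mathbf w'(B\boldsymbol\xi+\mathbf v)|\le2\|B\boldsymbol\xi+\mathbf v\|$ with probability at least $0.95$. Hence, whenever $\|B\boldsymbol\xi+\mathbf v\|\le x\|B\|_F$, the event
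$$|\mathbf w'(B\boldsymbol\xi+\mathbf v)|\le4x\|B'\mathbf w\|$$
has conditional probability at least $1/8$. Given $\mathbf w$, this event has probability at most $8\sqrt2\kappa x$. Therefore $\Pr(\|B\boldsymbol\xi+\mathbf v\|\le x\|B\|_F)\le100\kappa x$. Integrating this tail bound proves the lemma. ∎

**Lemma A.3.** *In every state, for all $k$ and all $t\in\mathcal T$,*
$$\mu_k\ge\frac1{pL},\qquad\sum_l\omega_lW_t(k|l)\le L^2|\omega|\mu_k.$$

**Proof.** Each update (3.1) adds mass at most one, so $|\nu|\le L$. This gives the first bound.

Write (3.1) as $\nu_k\leftarrow\nu_k\{1+h_k(\nu)\}$. The function $h_k$ is nonincreasing in every coordinate, and $\nu$ only increases. If $h_k(\nu)>1$ at the final $\nu$, then $\nu_k$ has more than doubled at every update, so $\nu_k>2^{L-1}/p>L$. This is impossible. Hence
$$\sum_l\omega_lW_t^\nu(k|l)\le|\mathcal T||\omega|\nu_k\le L^2|\omega|\mu_k.$$
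Finally, $W_t^\nu=W_t^\mu$. ∎

For the procedure of Section 4, put $w_l=P^{-1}\sinh(\mathbf z_l'\hat{\mathbf v})$. The first-order condition of (4.1) is
$$Q\mathbf y/\sigma_r=\hat{\mathbf v}+\sum_lw_l\mathbf z_l.\tag{A.3}$$
Comparing the objective at $\hat{\mathbf v}$ and at $0$ gives $\sum_l\lambda_l\le1+\|\mathbf y\|^2/(2\sigma_r^2)$. Under (4.2), therefore,
$$\max_l|\mathbf z_l'\hat{\mathbf v}|\le L\quad\text{whenever all }|\xi_l|\le2.\tag{A.4}$$

Next, let $\mathbf h=\mathbf h_0+\sum_lb_l\mathbf z_l$. The vector $\sum_lb_l(\zeta_l/\lambda_l)\mathbf z_l$ lies in the span of $A_r$ and has mean $\sum_lb_l\mathbf z_l$. Averaging over the Poisson draws of stage $r$ thus gives
$$E_\zeta\|Q_{A_r}\mathbf h\|^2\le\|\mathbf h_0\|^2+\sum_lb_l^2/\lambda_l.\tag{A.5}$$

**Lemma A.4.** *Under the conditions of Proposition 4.1, let $\rho_{jr}=|a_j|\|Q_{A_{r-1}}\mathbf x_j\|/\sigma_r$. For all $j$ and $1\le r\le R$,*
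$$E\rho_{jr}\le6\kappa L^{c_q}\min(D_j,D_j^q).$$

**Proof.** We drop the index $j$. If $D\le L$, the bound $\rho_r\le D/L$ suffices, so let $D>L$.

Fix all other multipliers and give $\xi$ the density $\varphi(\xi)=\frac12\cos^2(\pi\xi/4)$ on $[-2,2]$. Write $\bar E$ for the resulting expectation. The true density is at most $4\kappa\varphi$, so it is enough to prove
$$\bar E\rho_r^2\le2L^{2c_q}D^{2q}.\tag{A.6}$$

*Curvature bounds the residual.* Hold $A_{r-1}$ fixed. By the implicit function theorem $\hat{\mathbf v}$ is smooth in $\xi$; a dot denotes the derivative. With $\mathbf h=aQ\mathbf x/\sigma_r$, (A.3) gives
$$\mathbf h=\dot{\mathbf v}+\sum_l\lambda_l(\mathbf z_l'\dot{\mathbf v})\mathbf z_l.$$
Define
$$\ell_r=\mathbf h'\dot{\mathbf v}=\|\dot{\mathbf v}\|^2+\sum_l\lambda_l(\mathbf z_l'\dot{\mathbf v})^2.$$
This shows $\|\dot{\mathbf v}\|\le\|\mathbf h\|=\rho_r$, so $\ell_r\le\rho_r^2$. By (A.5),
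$$\bar E\rho_{r+1}^2\le(\sigma_r/\sigma_{r+1})^2\,\bar E\ell_r.\tag{A.7}$$

*Curvature bounds the information.* Let $\mathcal S_r$ be the derivative in $\xi$ of the log joint density of $\xi$ and all Poisson draws through stage $r$. Then $\bar E\mathcal S_0^2=\pi^2/4$, and
$$\mathcal S_r-\mathcal S_{r-1}=\sum_l(\zeta_l-\lambda_l)\dot\lambda_l/\lambda_l.$$
Since $|\dot\lambda_l|\le\lambda_l|\mathbf z_l'\dot{\mathbf v}|$, this is a martingale difference with conditional variance at most $\ell_r$. Hence
$$\bar E\mathcal S_r^2\le J_r:=\pi^2/4+\sum_{i\le r}\bar E\ell_i.$$

*Information bounds the next curvature.* We have $\ell_r=\partial_\xi(\mathbf h'\hat{\mathbf v})$, and $|\mathbf h'\hat{\mathbf v}|\le L\rho_r$ by (A.4). Because $\varphi(\pm2)=0$, integration by parts yields
$$\bar E\ell_r=-\bar E(\mathbf h'\hat{\mathbf v}\,\mathcal S_{r-1})\le L(\bar E\rho_r^2)^{1/2}J_{r-1}^{1/2}.\tag{A.8}$$
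The interchanges are justified because there are finitely many control sets and the Poisson means are smooth and positive on $[-2,2]$.

*The recursion.* Let $r_0$ be the first index with $\sigma_{r_0}<\sigma D$. By (4.2) and $D>L$, we have $1\le r_0\le R$. For $r\le r_0$,
$$\rho_r^2\le\sigma^2D^2/\sigma_r^2=\sigma D^2/\sigma_{r-1}\le D,$$
which proves (A.6) for these $r$.

Since $\ell_i\le\sigma^2D^2/\sigma_i^2$, we have $J_{r_0-1}\le\pi^2/4+4/3<4$. Then (A.8) gives $\sigma_{r_0}J_{r_0}\le4L\sigma D$. For $r>r_0$, (A.7) and (A.8) give $\sigma_rJ_r\le2L\sigma_{r-1}J_{r-1}$. Consequently, with $k=R-r_0$,
$$\bar E\rho_r^2\le\sigma_{r-1}J_{r-1}/\sigma\le2(2L)^{r-r_0}D\le2L^{2k}D.$$
Finally, $L^{2^k}<D$ and $k\le(q-1/2)2^k+c_q$. Thus $L^k\le L^{c_q}D^{q-1/2}$, and (A.6) follows. ∎

## Appendix B: Proofs of the Main Results

**Proof of Proposition 2.1.** (i) We use the design of Dalalyan, Hebiri and Lederer (2017, Example 2). Let $k=\lfloor\sqrt n\rfloor$, and take the columns $\sqrt{n/2}(\mathbf e_0\pm\mathbf e_i)$, $1\le i\le k$, where the $\mathbf e_i$ are coordinate vectors. The two signals have $i=1$.

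On the span of these columns, the Lasso penalizes a fitted vector $\mathbf v$ by a multiple of $\max(|v_0|,\sum_{i\ge1}|v_i|)$. We have $\mathbf e_0'\mathbf f-|\mathbf e_1'\mathbf f|\ge\sqrt{n/2}$. If $\|\mathbf v-\mathbf f\|^2<n/(2k+2)$, the Cauchy–Schwarz inequality gives $v_0>\sum_{i\ge1}|v_i|$. The penalty is then locally constant in $v_1,\dots,v_k$, so optimality forces $v_i=y_i$ for these coordinates. Hence
$$\|\mathbf v-\mathbf f\|^2\ge\min\Big\{\frac n{2k+2},\sum_{i=1}^k\varepsilon_i^2\Big\}$$
for every penalty, and (i) follows.

(ii) Choose $b\ge1$ with $2^b\asymp n^{1/(2d+1)}$. Let $\mathbb B$ have columns $2^{-b(d+1/2)}(\psi_{bh}(x_{ji}))_{i\le n}$, for $j\in S$ and all $h$. There are $D\asymp s2^b\le Cn$ of them. Put $G=\mathbb B'\mathbb B$.

The rows of $\mathbb B$ are independent. Their second-moment matrix is a multiple of $I$ of order $1/n$, and by (2.1) their squared lengths are at most $CD/n$. Thus
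$$E\operatorname{tr}G\asymp D,\qquad E\operatorname{tr}G^2\le C(D+D^2/n)\le CD.$$
Let $\mathcal S$ be the gradient of the log joint density with respect to the level-$b$ multipliers. Integration by parts gives
$$E\{(\hat{\mathbf f}-\mathbf f)'\mathbb B\mathcal S\}=E\operatorname{tr}G,$$
while $E\|\mathbb B\mathcal S\|^2=E\operatorname{tr}(G^2/\sigma^2+\pi^2G)$. By the Cauchy–Schwarz inequality, $E\|\hat{\mathbf f}-\mathbf f\|^2\ge D/C$. ∎

**Proof of Proposition 3.1.** We construct an *ideal trial*, which knows $S$ and the $a_j$ but is independent of $(\boldsymbol\xi,\mathbf u)$, and compare its law with that of a real trial. Note that $\gamma\ge s$.

*Step 1: Classification of states.* For a given state, put
$$V=\max_{j\in S}|a_j|c_{jj},\qquad H(t)=\max_{j\in S}|a_j|\Big(\sum_k\mu_kc_{jk}^t\Big)^{1/t}.$$
Call the state *finished* if $V\le N\tau$. Call an unfinished state *steep* if
$$\log\frac{H(t)}{H(t/2)}\ge\gamma+\frac{3\log L}t\tag{B.1}$$
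for some $t\in\mathcal T$, and *flat* otherwise.

By Lemma A.3, $H(L)\ge(pL)^{-1/L}V\ge V/e$. The right sides of (B.1) sum over $\mathcal T$ to at most
$$\gamma(\log_2L-1)+\tfrac32\log L\le\log N-1.$$
Telescoping down from $t=L$ shows that $H(2)\ge V/N$ in a flat state.

In a steep state, let $t$ be the largest exponent satisfying (B.1), and let $j$ be the first signal attaining $H(t)$. The same telescoping gives
$$H(t)\ge V/N>\tau.\tag{B.2}$$

The ideal trial performs the first step of each stage exactly as the real trial does. It then acts according to the state.

- If the state is finished, it stops with success.
- If the state is flat, it stops with failure.
- If the state is steep, it takes the pair $(t,j)$ just defined, draws $k$ from $W_t(\cdot|j)$, and applies (3.2).

It also fails if it completes $L$ updates.

*Step 2: Flat states are unlikely.* Fix the state at the start of a stage, and imagine adding covariates from the successive reference distributions indefinitely. Let $U=\sum_{j\in S}a_j^2c_{jj}^2$, so that $U\le sV^2$. Adding $k$ lowers $U$ by $\sum_{j\in S}a_j^2c_{jk}^2$. In a flat state, $\log(U+N^2\tau^2)$ therefore falls in conditional expectation by at least
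$$\frac{H(2)^2}{U+N^2\tau^2}\ge\frac1{2sN^2}.$$
This logarithm never increases, and by (3.3) its total fall is at most $\log(1+se^L/N^2)\le L$. The expected number of visits to flat states is thus at most $2sN^2L$.

The number $M$ is independent of this sequence and uniform on $N^3$ values. Summing over the $L$ stages, the probability of failing at a flat state is at most $2sL^2/N\le1/4$.

*Step 3: Few updates are made.* Before any update, $|\omega|\le L$. By Lemma A.3, the update multiplies $\omega_j$ by at least $W_t(k|j)/(L^3\mu_k)$. Jensen's inequality gives
$$\sum_kW_t(k|j)\log\frac{W_t(k|j)}{\mu_k}\ge-2\log\sum_k\sqrt{W_t(k|j)\mu_k}\ge t\log\frac{H(t)}{H(t/2)}.$$
By (B.1), the conditional expected increase of $\log\omega_j$ is at least $\gamma t$.

No weight ever decreases, and all weights lie in $[1/p,2L]$. Write $E^*$ for expectation over the ideal trial. Considering $\sum_{j\in S}\log\omega_j$, we obtain
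$$E^*\sum_{\text{updates}}t\le\Lambda:=\frac{s\log(2pL)}\gamma\le L.\tag{B.3}$$
Since $t\ge4$, the probability of $L$ updates is at most $1/4$. Together with Step 2, the ideal trial succeeds with probability at least $1/2$.

*Step 4: Relative entropy.* Stop the real trial by the same rule, which is a function of its path. Given $\mathbf y$, let $\mathcal K(\mathbf y)$ be the relative entropy of the ideal path with respect to the stopped real path. The two laws differ only in the draws of $(t,k)$.

The real trial chooses $t$ with probability at least $1/t\ge2^{-t}$. The log likelihood ratio of one update is therefore at most $t\log(2Y_1Y_2)$, where
$$Y_1=\frac{|a_j|c_{jk}}{\hat\chi_k},\qquad Y_2=\frac{(\sum_{k'}\mu_{k'}\hat\chi_{k'}^t)^{1/t}}{H(t)}.$$

Now fix the ideal path and average over $(\boldsymbol\xi,\mathbf u)$, which is independent of it. Lemma A.2, applied conditionally on everything except $\boldsymbol\xi_j$, gives $EY_1^{1/2}\le20\sqrt\kappa$. Minkowski's inequality, (3.3) and (B.2) give
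$$(EY_2^t)^{1/t}\le sK+\tau/H(t)\le2sK.$$
Put $G=1600\kappa sK/\alpha^4$. By the Cauchy–Schwarz inequality, $E(2Y_1Y_2/G)^{1/4}\le\alpha$.

Since $\log x\le\log G+4(x/G)^{1/4}$, we have
$$\mathcal K(\mathbf y)\le\Lambda\log G+4E^*\sum_{\text{updates}}t\,(2Y_1Y_2/G)^{1/4}.$$
By (B.3), the last $E^*$ term has mean at most $\alpha\Lambda$. By Markov's inequality and (3.4), outside a set of probability $\alpha$,
$$\mathcal K(\mathbf y)\le\Lambda(4+\log G)\le\tfrac18\log(2pL).\tag{B.4}$$

*Step 5: Conclusion.* For a fixed successful ideal path, (3.3) gives $E\|Q_A\mathbf g\|\le sKN\tau$. Hence, outside another set of probability $\alpha$,
$$E^*\big[\mathbf 1(\text{success})\|Q_A\mathbf g\|\big]\le sKN\tau/\alpha.$$
For such $(\boldsymbol\xi,\mathbf u)$, the event $\mathcal E$ that the path stops with $\|Q_A\mathbf g\|\le4sKN\tau/\alpha$ has ideal probability at least $1/4$.

The data processing inequality gives
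$$\mathcal K(\mathbf y)\ge\tfrac14\log\{1/\Pr(\mathcal E\mid\boldsymbol\xi,\mathbf u)\}-\log2.$$
By (B.4), the real probability of $\mathcal E$ is therefore at least $(2pL)^{-1/2}/16$. Continuing the trial can only reduce $\|Q_A\mathbf g\|$. Since $4sK/\alpha\le G\le L^\gamma$, the proposition follows. ∎

**Proof of Theorem 3.1.** Let $\mathbf g$ be the part of $\mathbf f$ represented by the matrices $\mathbb X_j$, and let $\mathbf u=\mathbf f-\mathbf g+\boldsymbol\varepsilon$. In case (a), $\mathbf g=\mathbf f$. In case (c), (2.1) gives
$$\|\mathbf f-\mathbf g\|\le Cs\sqrt n\,m^{-d}\le Cs\sqrt m.$$
In both cases $\|\mathbb X_j\|_F^2\le Cn$.

The first condition in (3.3) is immediate in case (a). In case (c) it follows from Lemma A.1(i), because Hoeffding's lemma shows that $\boldsymbol\xi_j$ satisfies Assumption 1 with $\sigma=1$. The other two conditions hold for large $n$ with $\tau=Cs\sqrt m+2\sigma\sqrt{mL}$.

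By Proposition 3.1, with probability at least $1-2\alpha-\exp(-\sqrt{pL/2}/16)$, some trial returns a set $A^*$ with
$$\|Q_{A^*}\mathbf f\|^2\le CL^{8\gamma}\tau^2\le CL^{10\gamma}m.$$
By Lemma A.1(ii), with probability at least $1-3e^{-L/4}$,
$$\bar Z:=\max_{|A|\le L^{10\gamma}}Z_A\le CL^{11\gamma}m.\tag{B.5}$$
Since $\mathrm{RSS}(\hat A)\le\mathrm{RSS}(A^*)$, two applications of (A.1) give
$$\|\hat{\mathbf f}_{\hat A}-\mathbf f\|^2\le3\|\hat{\mathbf f}_{A^*}-\mathbf f\|^2+8\bar Z\le3\|Q_{A^*}\mathbf f\|^2+11\bar Z.$$
This proves the theorem. ∎

**Proof of Theorem 3.2.** Work on the event of the preceding proof, and suppose that $\Gamma\ge2\varsigma_n$. Then $\|Q_{\hat A}\mathbf f\|^2\le CL^{11\gamma}m=o(\varsigma_n)$, so $S\subset\hat A$.

For $j\in\hat A$, let $\Pi=Q_{\hat A\setminus\{j\}}-Q_{\hat A}$. The statistic in the definition of $\hat S$ is $\|\Pi\mathbf y\|^2$, and $\|\Pi\boldsymbol\varepsilon\|^2\le\bar Z=o(\varsigma_n)$ by (B.5).

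If $j\in S$, then $\|\Pi\mathbf f\|^2\ge\Gamma-o(\varsigma_n)$, so $j$ is retained. If $j\notin S$, then $\Pi\mathbf g=0$ and $\|\Pi\mathbf f\|^2\le Cs^2m=o(\varsigma_n)$, so $j$ is removed. ∎

**Proof of Proposition 4.1.** At stage $r$, put $M_r=\sum_lw_l\mathbf z_l'\hat{\mathbf v}\ge0$. The inequalities $\cosh x\le1+x\sinh x$ and $|\tanh x|\le|x|$ give
$$\sum_l\lambda_l\le1+M_r,\qquad\sum_lw_l^2/\lambda_l\le M_r.$$
Thus $E|A_R|\le R+\sum_rEM_r$. By (A.3) and (A.5),
$$E_\zeta\mathrm{RSS}(A_r)/\sigma_r^2+M_r\le\|\hat{\mathbf v}\|^2+2M_r.\tag{B.6}$$

We bound the right side in two ways. Squaring (A.3) shows that it is at most $\mathrm{RSS}(A_{r-1})/\sigma_r^2$. Multiplying (A.3) by $\hat{\mathbf v}$ and using (A.4) gives
$$\|\hat{\mathbf v}\|^2+M_r\le L\sum_j\rho_{jr}+\frac{\|\hat{\mathbf v}\|^2}2+\frac{\|\mathbf u\|^2}{2\sigma_r^2},$$
so it is also at most $2L\sum_j\rho_{jr}+\|\mathbf u\|^2/\sigma_r^2$.

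Let $\Delta_r=E\,\mathrm{RSS}(A_r)-\|\mathbf u\|^2$ and $B=12\kappa L^{1+c_q}\sum_j\min(D_j,D_j^q)$. By (B.6) and Lemma A.4,
$$\Delta_r+\sigma_r^2EM_r\le\min(\Delta_{r-1},\sigma_r^2B).$$
For $r\ge2$, bound the minimum by the convex combination that puts weight $\sigma_r^2/\sigma_{r-1}^2$ on its first entry. This gives
$$\Delta_r/\sigma_r^2+EM_r\le\Delta_{r-1}/\sigma_{r-1}^2+B.$$
For $r=1$, use the second entry. Summing over $r$ yields
$$\Delta_R+\sigma_R^2E|A_R|\le\sigma_R^2R(1+B).$$
Since $\sigma_R=\sigma L$ and $R\le L$, the proposition follows. ∎

**Proof of Theorem 4.1.** Let $\mathbf r$ be the part of $\mathbf f$ from levels with $2^b>n$. In case (a), $\mathbf r=0$. In case (b), (2.1) and the bound on $s$ give
$$\|\mathbf r\|^2\le Cs^2n^{1-2d}\le Csn^{1/(2d+1)}.$$
By (A.2), the event $\|\boldsymbol\varepsilon\|>\sigma n$ contributes $o(1)$ to $n\mathcal R_n$. Off this event, (4.2) holds for large $n$ with $\mathbf u=\mathbf r+\boldsymbol\varepsilon$.

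Apply Proposition 4.1 conditionally on $(\mathbf r,\boldsymbol\varepsilon)$, and then Lemma A.1(ii) with $m=1$. We use $2(2+8\log P)\le L^2/2$ and $E|\mathbf r'\boldsymbol\varepsilon|\le\sigma E\|\mathbf r\|$. The result is
$$n\mathcal R_n\le CE\|\mathbf r\|^2+C\kappa L^{4+c_q}\Big\{1+\sum_l\min(D_l,D_l^q)\Big\}.$$
Part (i) follows from $D_l\le|a_l|\sqrt n/\sigma$.

For (ii), choose $q$ with $1/2<q<1/(d+1/2)$, and put $t_b=\sqrt n\,2^{-b(d+1/2)}$. By (2.1) and the Cauchy–Schwarz inequality, the $D_l$ belonging to one signal at level $b$ sum to at most $C2^bt_b$. The function $x\mapsto\min(x,x^q)$ is concave and increasing, so
$$\sum_l\min(D_l,D_l^q)\le Cs\sum_b2^b\min(t_b,t_b^q).$$
The summands increase geometrically while $t_b\ge1$ and decrease geometrically afterwards. The right side is therefore at most $Csn^{1/(2d+1)}$, which proves (ii). ∎
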